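\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\title{Long Steps Accelerate Gradient Descent Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer, Shu, and Wang~\cite{GSW23} proved that a fixed nonperiodic sequence of long steps gives gradient descent an $O(1/T^{1.0564})$ rate on smooth convex functions with bounded sublevel sets. The exponent has since been raised to $p=\log_2(1+\sqrt2)\approx1.2716$, which is optimal for deterministic stepsizes fixed in advance. We strengthen these theorems by removing convexity. For gradient dominated functions whose negative curvature is $O((f-f_\star)^\beta)$, with $0<\beta\le1$, a fixed stepsize sequence attains the exponent $p/(p-\beta(p-1))$. This is the full silver exponent when $\beta=1$, and a lower bound matches our iteration count up to an absolute constant for every $\beta$. For smooth nonlinear reparametrizations of convex functions, we obtain the silver rate up to a factor $(\log T)^{0.55}$.
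\end{abstract}

\section{Introduction}
Let $f\colon\R^n\to\R$ have an $L$-Lipschitz gradient and a finite infimum $f_\star$, and write $\delta(x)=f(x)-f_\star$. We study gradient descent
\begin{equation}
x_{i+1}=x_i-\frac{h_i}{L}\nabla f(x_i)
\end{equation}
with a deterministic sequence of normalized stepsizes $h_i$ chosen before the run. The objective need not be convex. We ask that it be gradient dominated~\cite{NP06}, meaning that for some $D>0$,
\begin{equation}\label{eq:dom}
\delta(x)\le D\|\nabla f(x)\|\qquad\text{whenever } f(x)\le f(x_0).
\end{equation}
A convex function satisfies~\eqref{eq:dom} if its initial sublevel set lies within distance $D$ of a minimizer. For \emph{unit stepsizes}, \eqref{eq:dom} is all that the classical $O(LD^2/T)$ guarantee requires.

For \emph{long stepsizes}, the faster guarantees on $\delta$ have relied on convexity. Building on~\cite{Grimmer24}, Grimmer, Shu, and Wang~\cite{GSW23} proved $\min_{i\le T}\delta(x_i)=O(LD^2/T^{1.0564})$. Altschuler and Parrilo~\cite{AP25} obtained the silver exponent $p$, where throughout
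\[
\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716,\qquad \alpha=1/p\approx0.7864 .
\]
Composition techniques~\cite{GSW24,ZJ26} improved the constants. Lower bounds of Ye and Liu~\cite{YL26} and of Jeong and Hong~\cite{JH26} then showed that no deterministic predetermined schedule has a better dimension-free exponent. For convex functions, larger exponents become possible with adaptive stepsizes ($1.275$ in~\cite{Div26}) or random ones ($1.277$ in~\cite{GSW26} and $1.35$ in~\cite{Canopy}).

We keep the algorithmic model of~\cite{GSW23} and show that convexity can be replaced by either of two weaker conditions. Each has a dimensionless parameter $\gamma\ge0$, and convex functions satisfy both with $\gamma=0$.
\begin{description}
\item[(C) Vanishing negative curvature.] For some $\beta\in(0,1]$, every restriction $\psi(t)=\delta(x+tu)$ with $\|u\|=1$ satisfies
\[
\psi''(t)\ge-\gamma L\left(\frac{\psi(t)}{LD^2}\right)^{\beta}\quad\text{for almost every }t .
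\]
\item[(H) Hidden convexity.] We have $f=F\circ c$, where $F\colon\R^m\to\R$ is convex and differentiable. The map $c\colon\R^n\to\R^m$ has an $M$-Lipschitz Jacobian $J$ with $JJ^\intercal\succeq\sigma^2I$, where $\sigma>0$ and $MD/\sigma\le\gamma$.
\end{description}
For fixed $\beta$ and $\gamma$, Theorem~\ref{thm:main} gives one infinite stepsize sequence with
\begin{align}
\min_{i\le T}\delta(x_i)&=O\!\left(\frac{LD^2}{T^{q(\beta)}}\right),\quad q(\beta)=\frac{p}{p-\beta(p-1)}, &&\text{under (C)},\label{eq:rateC}\\
\min_{i\le T}\delta(x_i)&=O\!\left(\frac{LD^2(\log T)^{2p-2}}{T^{p}}\right) &&\text{under (H)}.\label{eq:rateH}
\end{align}
The constants do not depend on the dimension. Theorem~\ref{thm:lower} shows that the iteration count behind~\eqref{eq:rateC} is optimal among nonnegative predetermined schedules, jointly in $\beta$, $\gamma$, and the accuracy. We know of no earlier exponent above one for gradient descent on either class. On convex functions our exponent equals the known optimal one, so the gain over~\cite{AP25,GSW24,ZJ26} lies in the hypotheses. Our constants are much larger than theirs, and we do not know whether the logarithm in~\eqref{eq:rateH} is needed.

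Condition (C) often holds automatically, leaving only smoothness and~\eqref{eq:dom} to be assumed.
\begin{itemize}
\item A function with an $M$-Lipschitz Hessian satisfies $\psi''\ge-(3M^2\psi/2)^{1/3}$. Indeed, averaging $\psi(\pm t)\ge0$ gives $0\le\psi(0)+\psi''(0)t^2/2+Mt^3/6$, and one takes $t=2|\psi''(0)|/M$. Since $q(1/3)\approx1.0766$, this already exceeds the exponent of~\cite{GSW23}.
\item A nonlinear least squares objective $\frac12\|c(x)\|^2$ with $f_\star=0$ and $M$-Lipschitz Jacobian has $\psi''\ge-M\sqrt{2\psi}$. Here $q(1/2)\approx1.1195$.
\item An average of logistic losses of $M$-smooth models with $f_\star=0$ has $\psi''\ge-M\psi$. This is the self-bounded weak convexity of~\cite{TT24}, and $q(1)=p$.
\end{itemize}
We make no optimality claim for these subclasses. Condition (H) is in the spirit of~\cite{NP06,FHH24}. It allows narrow curved valleys, such as $F(u,v-\sin u)$ with $F$ convex, smooth, and Lipschitz. The method needs no access to $F$ or $c$.

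The difficulty is that the silver analysis has no slack, and it gives some convexity inequalities very large multipliers. We create slack by shortening the long steps. Shortening all of them by a fixed fraction would lower the exponent. However, each time the recursion enters the second half of a pattern, the relative effect of nonconvexity drops by a constant factor. The shortening can therefore decay geometrically too, and in total it costs only a constant factor.

We next define the stepsizes. Section~\ref{sec:interp} develops the inequalities that replace convex interpolation. Section~\ref{sec:rates} derives our rates from a descent lemma and proves the lower bound. Section~\ref{sec:cert} introduces a certificate that tolerates nonconvexity. Section~\ref{sec:proof} verifies it for our patterns, which proves the descent lemma.

\subsection{The Proposed Stepsizes}
\subsubsection{The Damped Building Blocks $\fh^{(k,j)}$}
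Let $\tau_0\in(0,1/100)$ be a small absolute constant, fixed in Section~\ref{sec:proof}, and put $\tau_j=0.98^j\tau_0$. For integers $k,j\ge0$, we define a pattern $\fh^{(k,j)}$ of $2^k$ stepsizes whose sum is denoted $S_{k,j}$. Set $\fh^{(0,j)}=[1]$. For $k\ge1$, let
\[
\eta=\frac{1-\tau_j}{\rho}\,S_{k-1,j},\qquad
\fh^{(k,j)}=\big[\ \fh^{(k-1,j)}+(0,\dots,0,\eta),\ \ \fh^{(k-1,j+1)}\ \big].
\]
All entries are at least one, and the last equals one. Taking $\tau_0=0$ would give the silver schedule followed by a unit step.

\begin{lemma}\label{lem:length}
For all $k,j\ge0$, we have $(1-25\tau_j)\rho^k\le S_{k,j}\le S_{k,j+1}\le\rho^k$.
\end{lemma}
\begin{proof}
Induct on $k$ using $S_{k,j}=(\sqrt2-\tau_j/\rho)S_{k-1,j}+S_{k-1,j+1}$. The last two inequalities are immediate. For the first,
\[
\rho^{1-k}S_{k,j}\ge\sqrt2(1-25\tau_j)-\tau_j/\rho+1-24.5\tau_j\ge\rho(1-25\tau_j).\qedhere
\]
\end{proof}

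\subsubsection{Assembling the Infinite Sequence}
As in~\cite{GSW23}, we repeat a pattern until the objective gap is small enough for a longer one. For $s=0,1,2,\dots$, put
\[
\Delta_s=2^{1-s},\qquad
m_s=\begin{cases}\Delta_s+\gamma\Delta_s^\beta&\text{under (C)},\\ \Delta_s(1+\gamma s)^2&\text{under (H)}.\end{cases}
\]
Let $k_s$ be the largest $k\ge1$ with $4\rho^km_s\le\tau_0^6$, or zero if there is none. Write $S_s=S_{k_s,0}$ and $R_s=\lceil 20/(S_s\Delta_s)\rceil$. Our sequence is
\begin{equation}\label{eq:seq}
h=\big(\underbrace{\fh^{(k_0,0)},\dots,\fh^{(k_0,0)}}_{R_0\text{ times}},\ \underbrace{\fh^{(k_1,0)},\dots,\fh^{(k_1,0)}}_{R_1\text{ times}},\ \dots\big).
\end{equation}
Stage $s$ begins at iteration $I_s=\sum_{r<s}2^{k_r}R_r$.

\section{Inexact Interpolation Inequalities}\label{sec:interp}
Call $f$ \emph{standardized} if it is nonnegative and $1$-smooth, and one of the following holds.
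\begin{description}
\item[Case C.] Every restriction $\psi(t)=f(x+tu)$ with $\|u\|=1$ has $\psi''\ge-\psi$ almost everywhere.
\item[Case H.] We have $f=F\circ c$ as in (H), with $M\le\sigma$.
\end{description}
Section~\ref{sec:proof} reduces (C) and (H) to these cases by rescaling. In this section $f$ is standardized. Put
\[
z^+=z-\nabla f(z),\qquad \phi(z)=f(z)-\tfrac12\|\nabla f(z)\|^2 .
\]
Smoothness says that
\begin{equation}\label{eq:smooth}
f(y)\le\phi(z)+\tfrac12\|y-z^+\|^2\qquad\text{for all }y,z.
\end{equation}
In particular, $0\le f(z^+)\le\phi(z)$ and $\|\nabla f(z)\|^2\le2f(z)$.

\subsection{Pairs of Points}
Performance estimation proofs~\cite{DT14,THG17} for convex functions rest on the nonnegativity of
\[
Q(x,z)=\phi(z)-\phi(x)-\ip{\nabla f(x)}{z^+-x^+}.
\]
In our setting $Q$ can be negative. To describe the violation in Case H, define
\[
e(x,y)=J(x)^\dagger P(x,y),\qquad P(x,y)=c(y)-c(x)-J(x)(y-x),\qquad J^\dagger=J^\intercal(JJ^\intercal)^{-1}.
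\]

\begin{lemma}\label{lem:pair}
Let $g=\nabla f(x)$ and $r=\|z^+-x^+\|\le1$.
\begin{enumerate}
\item In Case C, $Q(x,z)\ge-(2f(x)+\phi(z))r^2$.
\item In Case H, $Q(x,z)\ge\ip{g}{e(x,z^++g)}\ge-\|g\|r^2$. When both of its arguments range over a ball of radius $d\le1$, the map $e$ has norm $O(d^2)$ and Lipschitz constant $O(d)$.
\end{enumerate}
Thus, in both cases,
\begin{equation}\label{eq:pair}
\phi(x)-\phi(z)\le\ip{g}{x^+-z^+}+\big(\|g\|+2f(x)+\phi(z)\big)r^2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $y=z^++g$, so that $y-x=z^+-x^+$. By~\eqref{eq:smooth}, $f(y)\le\phi(z)+\frac12\|g\|^2$. Hence
\begin{equation}\label{eq:breg}
Q(x,z)\ge f(y)-f(x)-\ip{g}{y-x}\qquad\text{and}\qquad f(y)\le\phi(z)+f(x).
\end{equation}

In Case C, let $\bar f$ be the maximum of $f$ on the segment $[x,y]$. The second derivative along this segment is at least $-\bar f$. It follows that $\bar f\le\max\{f(x),f(y)\}+\bar fr^2/8$, and so $\bar f\le2(f(x)+f(y))$. It also follows that $f(y)-f(x)-\ip{g}{y-x}\ge-\bar fr^2/2$. Now apply~\eqref{eq:breg}.

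In Case H, we have $g=J(x)^\intercal\nabla F(c(x))$ and $JJ^\dagger=I$. Convexity of $F$ gives
\[
f(y)-f(x)-\ip{g}{y-x}\ge\ip{\nabla F(c(x))}{P(x,y)}=\ip{g}{e(x,y)}.
\]
The norm bounds follow from $\|J^\dagger\|\le1/\sigma$ and $\|P(x,y)\|\le M\|y-x\|^2/2$. The map $P$ is $O(Md)$-Lipschitz on the ball, because its derivative in $y$ is $J(y)-J(x)$ and
\[
P(x,y)-P(x',y)=P(x,x')+(J(x')-J(x))(y-x').
\]
Finally, the formula $\mathrm dJ^\dagger=-J^\dagger(\mathrm dJ)J^\dagger+(I-J^\dagger J)(\mathrm dJ)^\intercal(JJ^\intercal)^{-1}$ shows that $J^\dagger$ is $2M/\sigma^2$-Lipschitz. The product rule and $M\le\sigma$ give the Lipschitz bound for $e$.
\end{proof}

\subsection{Runs of a Pattern}
A \emph{$(k,j)$-run} consists of the iterates $x_0,\dots,x_N$, with $N=2^k$, produced by the stepsizes $(h_0,\dots,h_{N-1})=\fh^{(k,j)}$ from any starting point. Note that $x_N=x_{N-1}^+$. Write $g_i=\nabla f(x_i)$, $G_i=\|g_i\|^2$, and $\phi_i=\phi(x_i)$. We attach to the run the numbers
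\begin{gather*}
S=S_{k,j},\qquad G=G_{N-1},\qquad \Phi=\phi_{N-1},\\
C=\sum_{i<N}h_i\big[2(\phi_i-\Phi)+(2-h_i)G_i\big],\qquad
W=\sum_{i<N-1}h_i^2G_i,\qquad U=(W-S^2G)_+ .
\end{gather*}
The difference $C-S^2G$ measures the slack in the composable inequalities of~\cite{GSW24,ZJ26}, and it appears in this form in~\cite{Div26}. Expanding squares shows that, for every $z$ and $0\le t\le N$,
\begin{equation}\label{eq:tele}
\|x_0-z^+\|^2-\|x_t-z^+\|^2=\sum_{i<t}h_i\big[2(\phi_i-\phi(z))+(2-h_i)G_i\big]+2\sum_{i<t}h_iQ(x_i,z).
\end{equation}

For $k\ge1$, the run has two \emph{halves}. The left half is the $(k-1,j)$-run from $x_0$, and the right half is the $(k-1,j+1)$-run from $x_{N/2}$. We mark their quantities with subscripts $\sL$ and $\sR$. We also write
\[
a=S_{k-1,j},\quad b=S_{k-1,j+1},\quad x_\sL=x_{N/2-1},\quad x_\sR=x_{N-1},\quad g_\sL=\nabla f(x_\sL).
\]
The left half ends at $x_\sL^+$, and the right half starts at $x_\sL^+-\eta g_\sL$. Directly from the definitions, $S=a+\eta+b$, $G_\sR=G$, $\Phi_\sR=\Phi$, and
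\begin{equation}\label{eq:add}
C=C_\sL+C_\sR-\eta^2G_\sL+2(a+\eta)(\Phi_\sL-\Phi),\qquad W=W_\sL+W_\sR+(1+\eta)^2G_\sL .
\end{equation}
Repeated halving associates a run with each dyadic block of indices.

\section{Convergence Rate Analysis}\label{sec:rates}
Replacing $f(x)$ by $f(Dx)/(LD^2)$, we take $L=D=1$ in the lemmas and proofs of this section. Three lemmas give our rates. The first says that a whole pattern descends about as much as one gradient step of length $S_{k,0}$ would on a linear function. It does not use~\eqref{eq:dom}, and its proof occupies Sections~\ref{sec:cert} and~\ref{sec:proof}.

\begin{lemma}\label{lem:descent}
Let $\Delta>0$ and $\delta(x)\le\Delta$. Suppose that one of the following holds:
\begin{enumerate}
\item $k=0$;
\item (C) holds and $4\rho^k\gamma\Delta^\beta\le\tau_0^6$;
\item (H) holds and $4\rho^k\gamma^2(k+1)^2\Delta\le\tau_0^6$.
\end{enumerate}
Then applying $\fh^{(k,0)}$ from $x$ leads to a point $x'$ with
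\[
f(x')\le f(x)-\frac{S_{k,0}}{10}\|\nabla f(x')\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:stage}
Under~\eqref{eq:dom} and either (C) or (H), the sequence~\eqref{eq:seq} has $\delta(x_{I_s})\le\Delta_s$ and $f(x_{I_s})\le f(x_0)$ for all $s\ge0$.
\end{lemma}
\begin{proof}
We have $\delta(x_0)^2\le\|\nabla f(x_0)\|^2\le2\delta(x_0)$, which settles $s=0$. Assume the claim for $s$. Then Lemma~\ref{lem:descent} applies with $k=k_s$ and $\Delta=\Delta_s$. Under (H), this uses that $k_s\ge1$ forces $2^{k_s}\le1/(4\Delta_s)$, and hence $k_s+1\le s$.

No application of the pattern increases $f$, so the lemma applies throughout the stage. If the gap exceeded $\Delta_s/2$ at the end of the stage, then by~\eqref{eq:dom} each application would have lowered it by more than $S_s\Delta_s^2/40$. The total decrease would exceed $\Delta_s/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
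For all $s\ge0$, we have $I_{s+1}=O\big(\Delta_s^{-\alpha}(m_s/\Delta_s)^{1-\alpha}\big)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:length} and the choice of $k_r$ give $2^{k_r}=O(S_r^\alpha)$, $1/S_r=O(m_r)$, and $S_r\Delta_r\le2$. Stage $r$ therefore takes
\[
O\big(S_r^{\alpha-1}/\Delta_r\big)=O\big(\Delta_r^{-\alpha}(m_r/\Delta_r)^{1-\alpha}\big)
\]
iterations. Since $m_r/\Delta_r$ is nondecreasing in $r$, the sum over $r\le s$ is dominated by a geometric series.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $f$ be $L$-smooth and satisfy~\eqref{eq:dom} and either (C) or (H). For every $\eps\in(0,1)$, gradient descent with the stepsizes~\eqref{eq:seq} has $f(x_T)-f_\star\le\eps LD^2$ at an iteration
\[
T\le\begin{cases}
K\,\eps^{-\alpha}\big(1+\gamma\eps^{\beta-1}\big)^{1-\alpha}&\text{under (C)},\\[2pt]
K\,\eps^{-\alpha}\big(1+\gamma\log(2/\eps)\big)^{2-2\alpha}&\text{under (H)}.
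\end{cases}
\]
In each case, the index $T$ depends only on $\eps$ and the parameters $\beta,\gamma$.
\end{theorem}
\begin{proof}
Choose $s$ with $\Delta_{s+1}\le\eps<\Delta_s$, take $T=I_{s+1}$, and apply Lemmas~\ref{lem:stage} and~\ref{lem:count}.
\end{proof}
Solving for $\eps$ yields~\eqref{eq:rateC} and~\eqref{eq:rateH}, since $1/q(\beta)=1-\beta(1-\alpha)$.

\subsection{Linear Convergence under the Polyak--\L ojasiewicz Inequality}
For strongly convex problems with condition number $\kappa$, the bound $O(\kappa^{0.94662}\log(1/\eps))$ was proved in~\cite{GSW23}. The optimal exponent of $\kappa$ is $\alpha$~\cite{AP25a,JH26}. That exponent also survives without convexity, after an initial phase whose length does not depend on $\eps$.

\begin{theorem}
Let $f$ be $L$-smooth with $\|\nabla f(x)\|^2\ge2(L/\kappa)\delta(x)$ for all $x$, where $\kappa\ge1$. Suppose (C) holds and $\delta(x_0)\le LD^2$. A stepsize sequence depending only on $\kappa,\beta,\gamma$ reaches $\delta(x_T)\le\eps LD^2$, for every $\eps\in(0,1)$, with
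\[
T=O\big(\kappa^{\alpha}\log(2/\eps)+\beta^{-1}\gamma^{1-\alpha}\kappa\big).
\]
\end{theorem}
\begin{proof}
Suppose the gap is at most $\Delta=2^{-s}$. Use the largest $k$ permitted by Lemma~\ref{lem:descent} that has $\rho^k\le\kappa$, and put $S=S_{k,0}$. Each application of $\fh^{(k,0)}$ divides the gap by at least $1+S/(5\kappa)$. Thus $\lceil5\kappa/S\rceil$ applications halve it. They take $O(\kappa S^{\alpha-1})=O(\kappa^\alpha+\kappa(\gamma\Delta^\beta)^{1-\alpha})$ iterations. Sum over $0\le s<\log_2(1/\eps)$.
\end{proof}

\subsection{A Matching Lower Bound}
Under (C), negative curvature can cancel the progress of every step longer than about $1/(\gamma\eps^\beta)$. The contribution of the remaining steps is limited by the following result.

\begin{theorem}[{Jeong and Hong~\cite[Theorem 2.2]{JH26}}]\label{thm:JH}
There is an absolute constant $K'$ with the following property. Let $\kappa>1$ and $h\in\R^T$. Suppose that $\sup\|x_T-x_\star\|^2/\|x_0-x_\star\|^2<1$, where the supremum is over all dimensions, all $1$-smooth, $1/\kappa$-strongly convex functions, and all $x_0\ne x_\star$. Then $\#\{i:h_i\ge t\}\le K'Tt^{-\alpha}$ for $0<t\le\kappa$.
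\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\eps>0$ satisfy $\eps+\gamma\eps^\beta\le1/100$. Suppose $h\in[0,\infty)^T$ guarantees $\delta(x_T)\le\eps LD^2$ on all $L$-smooth instances, of any dimension, that satisfy~\eqref{eq:dom} and (C). Then, for an absolute constant $c_0>0$,
\[
T\ge c_0\,\eps^{-\alpha}\big(1+\gamma\eps^{\beta-1}\big)^{1-\alpha}.
\]
\end{theorem}
\begin{proof}
Put $H=4\pi/(\gamma\eps^\beta)\in(0,\infty]$. We first show that
\begin{equation}\label{eq:short}
\sum_{i:\,h_i<H}h_i\ge\frac1{9\eps}.
\end{equation}
Let $\ell=3\eps$ and $u_i=\ell\sum_{r<i}h_r$. Define $\chi\colon\R\to\R$ by $\chi(0)=0$ and $\chi'=-\ell$, except that on each interval $[u_i,u_{i+1}]$ with $h_i\ge H$ we set
\[
\chi'(u)=-\ell+4\ell\sin^2\!\Big(\frac{\pi(u-u_i)}{\ell h_i}\Big).
\]
Then $|\chi'|\le3\ell$, and $\chi'$ is $\gamma\eps^\beta$-Lipschitz. Let $\Theta(w)=\eps\exp(w/\eps)$ for $w\le0$ and $\Theta(w)=\eps+w$ for $w\ge0$. Consider
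\[
f(u,v)=\Theta(w(u,v)),\qquad w(u,v)=2\eps+\chi(u)-\ell v,\qquad x_0=(0,0).
\]
Here $f_\star=0$ and $f(x_0)=3\eps$. The function $\Theta$ is convex, and $\Theta'=\min\{1,\Theta/\eps\}$ is $1/\eps$-Lipschitz. We check the three assumptions.
\begin{itemize}
\item The Lipschitz constant of $\nabla f$ is at most $10\ell^2/\eps+\gamma\eps^\beta\le1$.
\item The second derivative along any line is at least $-\gamma\eps^\beta\Theta'\ge-\gamma f^\beta$, which is (C).
\item Whenever $f\le3\eps$, we have $\|\nabla f\|\ge\ell\Theta'\ge f$, which is~\eqref{eq:dom}.
\end{itemize}
As long as $w$ is positive at the iterates, we have $x_i=(u_i,u_i)$ and $\nabla f(x_i)=(-\ell,-\ell)$. A step with $h_i\ge H$ raises $\chi$ by $\ell^2h_i$, and so leaves $w$ unchanged. Any other step lowers $w$ by $18\eps^2h_i$. If~\eqref{eq:short} failed, $w$ would stay positive and $f(x_T)>\eps$. This proves~\eqref{eq:short}.

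Now let $f$ be $1$-smooth and $\eps$-strongly convex, and let $x_0\neq x_\star$. Replacing $f(x)$ by $f(tx)/t^2$, we can arrange $\delta(x_0)=2\eps$. Then $\|\nabla f\|^2\ge2\eps\delta\ge\delta^2$ on the initial sublevel set, so the guarantee applies. Hence $h$ halves the gap of every such function from every starting point. Repeating $h$ a total of $r$ times, with $2^r>1/\eps$, gives a uniform strict contraction of the distance to $x_\star$. Apply Theorem~\ref{thm:JH} to the repeated schedule and divide by $r$. This yields $\#\{i:h_i\ge t\}\le K'Tt^{-\alpha}$ for $t\le1/\eps$.

Finally, let $H'=\min\{H,1/\eps\}=O(1/(\eps+\gamma\eps^\beta))$. Using~\eqref{eq:short} and integrating over $t$,
\[
\frac1{9\eps}\le\sum_i\min\{h_i,H'\}\le\frac{K'}{1-\alpha}\,T\,(H')^{1-\alpha}.\qedhere
\]
\end{proof}

\section{A Certificate That Tolerates Nonconvexity}\label{sec:cert}
It remains to prove Lemma~\ref{lem:descent}. Let $f$ be standardized. In Case C put $\Lambda=1$. In Case H fix $\Lambda\ge1$, and consider only runs with $k+1\le\Lambda$. Define
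\[
\theta_j=\frac{\tau_0}{10}\,0.8^j,\qquad \xi_j=\tau_0^{3/2}\,0.8^j,\qquad A_j=\frac{\tau_0^6}{\Lambda^2}\,0.6^j .
\]
From now on, the constants in $O(\cdot)$ are absolute and do not depend on $\tau_0$. We write $o(1)$ for a quantity that tends to zero with $\tau_0$, uniformly in all other data. Since $\sqrt{0.6}<0.8\cdot0.98$, we have
\begin{equation}\label{eq:params}
\theta_j\le\tau_j/10,\qquad \xi_j=o(1)\,\theta_j,\qquad \frac{\Lambda\sqrt{A_j/\tau_0}}{\tau_j}\le\xi_j .
\end{equation}
All statements below assume that $\tau_0$ is sufficiently small.

We call a $(k,j)$-run \emph{regular} if
\begin{equation}\label{eq:reg}
C\ge(1-\theta_j)S^2G+\frac{\tau_j}2U
\end{equation}
and, when $k\ge1$, both halves are regular and
\begin{equation}\label{eq:stay}
\|x_i-x_\sL^+\|\le20a\|g_\sL\|\qquad\text{for }N/2\le i\le N .
\end{equation}
The convex certificate is $C\ge S^2G$. Inequality~\eqref{eq:reg} gives up a small fraction of it, and in return controls the sum of squared step lengths. A regular run has
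\begin{equation}\label{eq:W}
S^2G\le2C\qquad\text{and}\qquad W\le S^2G+U\le4C/\tau_j .
\end{equation}
To compare a run with a reference point $z$, define
\begin{align*}
A(z)&=\|x_0-z^+\|^2+2S\phi(z), & Z(z)&=A(z)-2S\Phi,\\
d(z)&=\max_{0\le i\le N}\|x_i-z^+\|, & B(z)&=d(z)^2+C+S\Phi+S\phi(z).
\end{align*}
Since $x_i^+$ lies on the segment $[x_i,x_{i+1}]$, we also have $\|x_i^+-z^+\|\le d(z)$ for $i<N$.

\begin{proposition}\label{prop:compare}
Suppose a $(k,j)$-run is regular and $B(z)\le A_j/\tau_0$. Then
\begin{equation}\label{eq:compare}
C+\|x_N-z^+\|^2\le(1+O(\xi_j))Z(z),\qquad d(z)^2+C\le50Z(z),\qquad B(z)\le51A(z).
\end{equation}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:compare}}
We omit the argument $z$ from $A,B,Z,d$. Note that $B\le1/4$, so $2d\le1$. We first bound the total violation of convexity by showing that
\begin{equation}\label{eq:viol}
\sum_{i<t}h_iQ(x_i,z)\ge-O(\xi_j)(d^2+C)\qquad\text{for }0\le t\le N .
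\end{equation}

\subsubsection{The Total Violation in Case C}
By the definition of $C$ and by~\eqref{eq:W},
\[
2\sum_{i<N}h_if(x_i)=C+2S\Phi+\sum_{i<N}h_i(h_i-1)G_i\le C+2S\Phi+W=O(B/\tau_j).
\]
Lemma~\ref{lem:pair} bounds the left side of~\eqref{eq:viol} below by $-O(B/\tau_j)d^2$. This suffices by~\eqref{eq:params}.

\subsubsection{The Total Violation in Case H}
Put $e_i=e(x_i,z^++g_i)$. Since $\|g_i\|\le\|x_i-x_{i+1}\|\le2d$, both arguments lie within $2d$ of $z^+$. Lemma~\ref{lem:pair} and smoothness give
\[
Q(x_i,z)\ge\ip{g_i}{e_i},\qquad \|e_i\|=O(d^2),\qquad \|e_i-e_l\|=O(d)\|x_i-x_l\| .
\]
Bounding these terms one at a time would bring in the total length of the path, which is not controlled well enough. Instead we use cancellation over dyadic blocks, as in Young's construction of the integral~\cite{Young36}.

For a dyadic block $I$, let $e_I$ denote $e_i$ at its last index, and put $Y_I=\sum_{i\in I}h_i\ip{g_i}{e_i-e_I}$. This vanishes on singletons. If $I$ has left half $I'$ and right half $I''$, then
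\begin{equation}\label{eq:sew}
Y_I=Y_{I'}+Y_{I''}+\Big\langle\sum_{i\in I'}h_ig_i,\ e_{I'}-e_{I''}\Big\rangle .
\end{equation}
Let $r_I=h_l\|g_l\|$, where $l$ is the last index of $I'$. Each $l<N-1$ arises from exactly one block, so $\sum_Ir_I^2=W$. In the notation of the run on $I$, we have $h_l=1+\eta\ge a/3$. By~\eqref{eq:stay}, all iterates indexed by $I''$ therefore lie within $O(r_I)$ of $x_l$. In particular, $\|e_{I'}-e_{I''}\|=O(d\,r_I)$.

Group the blocks of size at least two by their first index. Each group is a chain $I_1\subset I_2\subset\cdots$ of at most $k$ blocks, in which $I_s$ is the left half of $I_{s+1}$. Consider the first iterates of the right halves of these blocks. The one for $I_1$ is at distance $r_{I_1}$ from the first iterate of $I_1$. By the previous paragraph, those for $I_s$ and $I_{s+1}$ are at distance $O(r_{I_s})+r_{I_{s+1}}$ from each other. Hence, for every $I$ in the group, the displacement $\sum_{i\in I'}h_ig_i$ has norm $O(\sum_sr_{I_s})$. The absolute values of the inner products in~\eqref{eq:sew}, summed over the group, are then at most
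\[
O(d)\Big(\sum_sr_{I_s}\Big)^2\le O(dk)\sum_sr_{I_s}^2 .
\]
Summed over all groups, they are $O(dkW)$.

Now split $\{0,\dots,t-1\}$ into at most $k+1$ disjoint dyadic blocks. Their values $|Y_I|$ sum to $O(dkW)$, and each block has $|\ip{\sum_{i\in I}h_ig_i}{e_I}|=O(d^3)$. Using~\eqref{eq:W},
\[
\Big|\sum_{i<t}h_i\ip{g_i}{e_i}\Big|=O\big(\Lambda d(d^2+W)\big)=O\big(\Lambda\sqrt B/\tau_j\big)(d^2+C).
\]
By~\eqref{eq:params}, this proves~\eqref{eq:viol}.

\subsubsection{Absorbing the Violation}
Take $t=N$ in~\eqref{eq:tele} and apply~\eqref{eq:viol}. This gives
\begin{equation}\label{eq:full}
C+\|x_N-z^+\|^2\le Z+O(\xi_j)(d^2+C).
\end{equation}
Let $\phi_{\min}$ be the least of $\phi(z),\phi_0,\dots,\phi_{N-1}$. For $t<N$, the binary expansion of $t$ splits $\{0,\dots,t-1\}$ into left halves of dyadic blocks. In the notation of its parent block, each such half contributes
\[
C_\sL-\eta^2G_\sL+2(a+\eta)(\Phi_\sL-\phi(z))\ge2(a+\eta)(\phi_{\min}-\phi(z))
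\]
to the first sum in~\eqref{eq:tele}. Here we used $C_\sL\ge a^2G_\sL/2\ge\eta^2G_\sL$. The weights $a+\eta$ total at most $S$. Together with~\eqref{eq:viol}, and with~\eqref{eq:full} for $t=N$, this shows
\[
d^2\le Z+2S(\Phi-\phi_{\min})+O(\xi_j)(d^2+C).
\]
Apply~\eqref{eq:pair} to $x_{N-1}$ and a point attaining $\phi_{\min}$, for which $r\le2d$. By~\eqref{eq:W},
\[
2S(\Phi-\phi_{\min})\le4Sd\sqrt G+O(\sqrt B)d^2\le\tfrac12d^2+16C+O(\xi_j)d^2 .
\]
These two bounds and~\eqref{eq:full} give $d^2+C\le35Z+O(\xi_j)(d^2+C)$. Hence $Z\ge0$ and $d^2+C\le50Z$. Substituting this into~\eqref{eq:full} proves the first claim of~\eqref{eq:compare}. Finally, $B\le50(A-2S\Phi)+S\Phi+A/2\le51A$. \qed

\section{Regularity of the Patterns and Proof of Lemma~\ref{lem:descent}}\label{sec:proof}
We keep the notation of Section~\ref{sec:cert}.

\begin{proposition}\label{prop:regular}
If a $(k,j)$-run has $A(z)\le A_j$ for some $z$, then it is regular and $B(z)\le51A_j$.
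\end{proposition}
\begin{proof}
We induct on $k$, for all $j$ at once. By Proposition~\ref{prop:compare}, it is enough to show that the run is regular and that $B(z)=O(A_j)$.

If $k=0$, then $C=G$ and $U=0$, so the run is regular. By~\eqref{eq:smooth}, $f(x_0)\le A(z)/2$. Thus $G$, $\Phi$, and $B(z)$ are all $O(A_j)$.

Let $k\ge1$, and abbreviate $\tau=\tau_j$, $\theta=\theta_j$, $\xi=\xi_j$. Lemma~\ref{lem:length} gives
\[
1\le a\le b=(1+o(1))a,\qquad \eta=(\rho^{-1}+o(1))a,\qquad S=(\rho+o(1))a .
\]

\noindent\textbf{Step 1: Both halves are regular.}
Since $A_\sL(z)\le A(z)$, the left half is regular and $B_\sL(z)\le51A_j$. Put $u=x_\sL^+-z^+$. Proposition~\ref{prop:compare} and~\eqref{eq:reg} give
\begin{equation}\label{eq:left}
a^2G_\sL+2a\Phi_\sL+\|u\|^2\le\|x_0-z^+\|^2+2a\phi(z)+o(1)A_j .
\end{equation}
On the other hand, \eqref{eq:pair} gives
\[
2a(\Phi_\sL-\phi(z))\le2a\ip{g_\sL}{u}+o(1)A_j\le a^2G_\sL+\|u\|^2+o(1)A_j .
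\]
Adding the two and using $2a\le S$ yields $4a\Phi_\sL\le(1+o(1))A_j$. Combining this with~\eqref{eq:left},
\begin{align*}
A_\sR(x_\sL)=\eta^2G_\sL+2b\Phi_\sL
&\le(1+o(1))\big[\rho^{-2}(a^2G_\sL+2a\Phi_\sL)+(1-\rho^{-2})\,2a\Phi_\sL\big]\\
&\le\Big(\frac{1+\rho^{-2}}2+o(1)\Big)A_j\le0.6A_j=A_{j+1},
\end{align*}
because $(1+\rho^{-2})/2<0.586$. So the right half is regular, and $B_\sR(x_\sL)\le51A_{j+1}$. Since $d_\sR(x_\sR)\le2d_\sR(x_\sL)$, we also have $B_\sR(x_\sR)\le4B_\sR(x_\sL)$. Proposition~\ref{prop:compare} therefore applies to the right half with either reference point $x_\sL$ or $x_\sR$.

\medskip
\noindent\textbf{Step 2: The errors are small relative to $a^2G_\sL$.}
Put $v=x_\sL^+-x_\sR^+$ and $y=\Phi_\sL-\Phi$. Then
\[
Z_\sR(x_\sL)=\eta^2G_\sL+2by,\qquad Z_\sR(x_\sR)=\|v-\eta g_\sL\|^2 .
\]
Step 1 shows that $\|v\|\le1$ and $a(\|g_\sL\|+2f(x_\sL)+\Phi)=O(\sqrt{A_j})=O(\xi)$. So~\eqref{eq:pair} gives
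\[
y\le\ip{g_\sL}{v}+O(\xi)\|v\|^2/a .
\]
Proposition~\ref{prop:compare} gives $\|v\|^2\le(1+O(\xi))Z_\sR(x_\sL)$. These bounds force $\|v\|\le3a\|g_\sL\|$ and $Z_\sR(x_\sL)\le8a^2G_\sL$. Hence $d_\sR(x_\sL)^2\le400a^2G_\sL$, which is~\eqref{eq:stay}. Moreover, with $\mathcal E=O(\xi)a^2G_\sL$,
\begin{align}
C_\sR+\|v\|^2&\le\eta^2G_\sL+2by+\mathcal E,\label{eq:i}\\
C_\sR&\le\|v-\eta g_\sL\|^2+\mathcal E,\label{eq:ii}\\
y&\le\ip{g_\sL}{v}+\mathcal E/a.\label{eq:iii}
\end{align}
Averaging~\eqref{eq:i} and~\eqref{eq:ii}, then using~\eqref{eq:iii}, gives
\begin{equation}\label{eq:trap}
C_\sR\le\eta^2G_\sL+(b-\eta)y+O(\mathcal E).
\end{equation}
Using the weights $b/(b+\eta)$ and $\eta/(b+\eta)$ instead gives
\[
C_\sR\le b^2G_\sL-\frac{b-\eta}{b+\eta}\|v-(b+\eta)g_\sL\|^2+O(\mathcal E).
\]
As $C_\sR\ge(1-\theta)b^2G$, the difference $\Gamma=G_\sL-G$ satisfies
\begin{equation}\label{eq:Gamma}
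\Gamma\ge-O(\theta)G .
\end{equation}

\noindent\textbf{Step 3: Joining the halves.}
We follow the convex composition argument of~\cite{GSW24,ZJ26}, keeping the extra term that the shortened step creates. Let $\lambda=2(a+\eta)/(b-\eta)=2\rho+o(1)$. By~\eqref{eq:add} and~\eqref{eq:trap},
\[
C\ge C_\sL+(1+\lambda)(C_\sR-\eta^2G_\sL)-O(\mathcal E).
\]
Expansion verifies that
\[
\nu:=a^2-(1+\lambda)\eta^2=S^2-(1+\lambda)b^2=\tfrac\lambda2(ab-\eta S).
\]
Here $\nu=o(1)a^2$. Since $S\le\rho b$, we have $\eta S\le(1-\tau)ab$, and so $\nu\ge2\tau a^2$. Insert~\eqref{eq:reg} for both halves, noting that $\theta_{j+1}=0.8\theta$ and $(1+\lambda)\tau_{j+1}\ge\tau$. We obtain
\begin{align*}
C-S^2G&\ge\nu\Gamma-(\theta+O(\xi))a^2G_\sL-0.8\,\theta(1+\lambda)b^2G+\tfrac\tau2(U_\sL+U_\sR)\\
&=\nu'\Gamma-\big(\rho^{-2}+0.8+o(1)\big)\theta S^2G+\tfrac\tau2(U_\sL+U_\sR),
\end{align*}
where $\nu'=\nu-(\theta+O(\xi))a^2$. By~\eqref{eq:params}, $\frac32\tau a^2\le\nu'=o(1)a^2$. Whatever the sign of $\Gamma$, \eqref{eq:Gamma} then gives
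\[
\nu'\Gamma\ge\tfrac32\tau a^2\Gamma_+-o(1)\,\theta S^2G .
\]
Next, $(1+\eta)^2\le2a^2$ and $S^2-b^2\ge3a^2$, so~\eqref{eq:add} implies $U\le U_\sL+U_\sR+3a^2\Gamma_+$. Since $\rho^{-2}+0.8<0.972$, we conclude that $C-S^2G\ge-\theta S^2G+\frac\tau2U$. This is~\eqref{eq:reg}, so the run is regular.

\medskip
\noindent\textbf{Step 4: Bounding $B(z)$.}
We have $d(z)\le d_\sL(z)+d_\sR(x_\sL)$, and~\eqref{eq:add} gives $C\le C_\sL+C_\sR+2(a+\eta)\Phi_\sL$. Hence $B(z)=O(B_\sL(z)+B_\sR(x_\sL))=O(A_j)$, as required.
\end{proof}

The induction passes on only the explicit constants in~\eqref{eq:reg}, \eqref{eq:stay}, and Proposition~\ref{prop:regular}. Thus Sections~\ref{sec:cert} and~\ref{sec:proof} impose finitely many absolute upper bounds on $\tau_0$, and we fix $\tau_0$ below all of them.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
If $k=0$, smoothness gives $f(x')\le f(x)-\frac12\|\nabla f(x)\|^2$ and $\|\nabla f(x')\|\le2\|\nabla f(x)\|$, which suffices.

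Otherwise we may assume $\gamma>0$, since a zero value can be replaced by a small positive one. Define $\tilde f$ and $\Lambda$ by
\begin{align*}
\tilde f(y)&=\omega^2\big(\delta(y/\omega)+\Delta\big), & \omega^2&=\gamma\Delta^{\beta-1}, & \Lambda&=1 &&\text{under (C)},\\
\tilde f(y)&=\omega^2\delta(y/\omega), & \omega&=\gamma, & \Lambda&=k+1 &&\text{under (H)}.
\end{align*}
The function $\tilde f$ is standardized. Under (C), this holds because $\gamma\delta^\beta\le\omega^2(\delta+\Delta)$. Under (H), it holds because the rescaling divides $M/\sigma$ by $\omega$. Gradient descent on $\tilde f$ from $\omega x$ produces $\omega$ times the original iterates, so it suffices to prove the claim for $\tilde f$.

Consider the $(k,0)$-run for $\tilde f$ from $x_0=\omega x$, and take $z=x_0$. The hypothesis of the lemma gives
\[
A(x_0)=G_0+2S\phi_0\le2S\tilde f(x_0)\le\tau_0^6/\Lambda^2=A_0 .
\]
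By Propositions~\ref{prop:regular} and~\ref{prop:compare}, together with $\tilde f(x_N)\le\Phi$,
\[
2S\big(\tilde f(x_0)-\tilde f(x_N)\big)\ge Z(x_0)\ge(1-o(1))C\ge\tfrac45S^2G .
\]
Finally, $x_N=x_{N-1}^+$ implies $\|\nabla\tilde f(x_N)\|^2\le4G$, which completes the proof.
\end{proof}

\end{document}
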